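# One Chase, One Result – Compiling Core-Terminating Existential Rules into an Order-Independent and Monotone Chase

Claude

*Autonomous unpublished manuscript*

## Abstract

The Skolem chase is a least fixed point: its result does not depend on the order of rule applications, and it grows with the database. The restricted and the core chase terminate more often, but the former depends on the order and the latter retracts facts. We show that a compilation avoids this trade-off. Let $R$ be a set of disjunction-free existential rules whose core chase terminates on every database. From $R$ we compute, in polynomial time, single-head rules with auxiliary symbols and separate output predicates. On every database without these new symbols, all restricted chases of the compiled rules terminate with the same result. This result is monotone in the database and commutes with renaming constants that do not occur in the rules. Its output part is a finite universal model of the original knowledge base. The same holds for a weaker obsolescence condition that adds only equality tests to the Skolem chase. The proof rests on a structural theorem: the finite universal models of such an $R$ can be chosen functorially in the database. We also show that logically equivalent rules over the original predicates do not suffice in general.

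## 1 Introduction

Variants of the chase differ in when they consider a rule application unnecessary. Gerlach (2026) turns this choice into a parameter, the *obsolescence condition*, whose two extremes give the Skolem chase (Marnette 2009) and the restricted chase (Fagin et al. 2005). The core chase (Deutsch, Nash, and Remmel 2008) lies outside this framework. We ask how much of its power can be recovered inside the framework while keeping the good behavior of the Skolem chase. An example shows the difficulty.

**Example 1.** Consider $D=\{V(a),V(b)\}$ and the rule set $R_{\mathrm{dir}}$:

$$V(x)\to E(x,x)\qquad E(x,y)\wedge E(y,z)\to E(x,z)$$
$$V(x)\wedge V(y)\to\exists z.\,V(z)\wedge E(x,z)\wedge E(y,z)$$

The Skolem chase creates upper bounds $f(a,b)$ and $f(b,a)$, then upper bounds for these, and never stops. Depending on the order, the restricted chase may stop after creating only $f(a,b)$, stop after creating only $f(b,a)$, or run forever. The core chase returns a model with one upper bound. If we later insert $E(a,b)$, it has to delete that upper bound.

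### 1.1 Desirable Properties of a Chase

The Skolem chase has three properties that make it easy to implement and to reason about. It is *order-independent*, so triggers can be scheduled freely. It is *monotone in the database*, so a materialization can be resumed when facts are inserted. It is *generic*, meaning that it commutes with renaming constants.

Its weakness is termination. A Skolem chase that terminates on all databases has polynomial size (Marnette 2009), and many simple rule sets are out of its reach. The restricted chase terminates more often but gives up order-independence. The interplay of order and fairness makes its termination problem $\Pi^1_1$-complete (Carral et al. 2025).

The core chase terminates exactly if a finite universal model exists (Deutsch, Nash, and Remmel 2008, Theorem 7). We call a rule set *core-terminating* if this is the case for every database. These are the finite expansion sets of Baget et al. (2011), the largest class for which finite universal models can always be materialized. As Example 1 shows, cores are not monotone in the database.

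### 1.2 The Gap in Known Results

The equivalent chase (Rocher 2016; see Carral et al. 2022) terminates as often as the core chase and never deletes facts *within one run*. It relies on a global homomorphism test, and in general its result only retracts to a universal model.

The closest result to ours is due to Bourgaux et al. (2021). They express every decidable homomorphism-closed Boolean query by rules whose restricted chase terminates. Their theorem preserves the *answer* to a query. It does not provide a model of a given rule set, a unique chase result, or monotonicity. On the other hand, their termination guarantee also covers databases that contain auxiliary predicates, which ours does not.

Cabibbo (1998) obtains completeness results for logic programs with Skolem terms and built-in inequality, a feature that existential rules lack.

To our knowledge, it was not known whether a core-terminating rule set has finite universal models that are both monotone and generic, let alone whether a chase can compute them.

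### 1.3 Our Contribution – A Compilation

**Theorem 1.** *From every finite set $R$ of disjunction-free existential rules, possibly with constants, one can compute in polynomial time a set $R^\circ$ of single-head rules with the properties below. It uses auxiliary predicates, two auxiliary constants, and an output copy $P^{\mathrm{out}}$ of each predicate $P$ of $R$. An* input database *uses only predicates of $R$ and neither auxiliary constant.*

*If $R$ is core-terminating, then for all input databases $D,D'$:*

1. *Every restricted derivation of $\langle R^\circ,D\rangle$ is finite, and all restricted chases have the same result $C(D)$.*
2. *$U(D)=\{P(\bar t)\mid P^{\mathrm{out}}(\bar t)\in C(D)\}$ is a finite universal model of $\langle R,D\rangle$.*
3. *$D\subseteq D'$ implies $C(D)\subseteq C(D')$. Moreover, $C(\gamma D)=\gamma C(D)$ for every permutation $\gamma$ of constants that fixes those of $R^\circ$.*

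*If $R$ is not core-terminating, then on some input database all restricted chases of $R^\circ$ are infinite. All of this also holds for every obsolescence condition that contains trivial obsolescence (Definition 1).*

The proof answers three questions:

- How can triggers be blocked independently of the order? (Sections 2 and 3)
- Which finite universal models should be computed? (Section 4)
- How can a fixed rule set compute them? (Sections 5 and 6)

Section 7 shows that rewriting into equivalent rules over the same predicates is not enough. Remarks record the main ideas.

Several techniques are borrowed. Blocking triggers with prepared witnesses, and representing finite sets by nulls, go back to Krötzsch, Marx, and Rudolph (2019). From Bourgaux et al. (2021), who build on Rudolph and Thomazo (2015), we take three more: considering all possibly collapsed orders of the database, running a machine on every increasing sequence, and replacing disjunctions by explicit sets of assumptions. The new ingredients are the coherent family of models in Section 4, its representation by decision trees, and a construction in which every blocking decision is fixed in advance.

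## 2 Triggers and Trivial Obsolescence

We first recall the definitions of Gerlach (2026) for rules without disjunction. We then add an obsolescence condition slightly above the Skolem one.

A *rule* $\rho$ has the form $B\to\exists\bar z.\,H$, where $B$ and $H$ are conjunctions of function-free atoms and $B$ may be empty. Its *frontier* $\bar y$ consists of the variables shared by $B$ and $H$. It is *Datalog* if $\bar z$ is empty and *single-head* if $H$ is one atom. A *database* is a finite set of facts over constants.

A *trigger* $\lambda=(\rho,\sigma)$ maps the body variables to ground terms. Its *result* arises from $\sigma(H)$ by replacing each $z\in\bar z$ with the Skolem term $f_{\rho,z}(\sigma(\bar y))$. The trigger is *loaded* for a fact set $F$ if $\sigma(B)\subseteq F$. It is *satisfied* by $F$ if some extension of $\sigma$ maps $H$ into $F$. A *model* of $\langle R,D\rangle$ contains $D$ and satisfies all triggers loaded for it. It is *universal* if it has a homomorphism, fixing constants, into every model.

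An *obsolescence condition* says when $\lambda$ is obsolete for $F$, subject to four axioms:

- (O1) Obsolescence persists in supersets of $F$.
- (O2) An obsolete trigger is satisfied.
- (O3) A trigger whose result is contained in $F$ is obsolete.
- (O4) Only the rule and the frontier values of the trigger matter.

*Skolem obsolescence* holds exactly if the result is contained in $F$. *Restricted obsolescence* holds exactly if the trigger is satisfied.

A trigger is *active* if it is loaded and not obsolete. A *derivation* starts from $D$ and repeatedly adds the result of an active trigger. It is a *chase* if it is fair, that is, if every trigger is inactive from some point on. The union of a chase is its *result*, and this is a universal model. The Skolem terms introduced by an active trigger have not occurred earlier in the chase. Both facts are proved by Gerlach (2026, Sections 4 and 5). We write $\mathrm{Sk}(D)$ for the result of the Skolem chase, the least superset of $D$ closed under all loaded triggers.

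**Definition 1.** Let $B^{\mathrm{fr}}$ consist of the body atoms of $\rho$ that contain no variables outside the frontier. A trigger $(\rho,\sigma)$ is *trivial* if it is satisfied by $\sigma(B^{\mathrm{fr}})$. Under *trivial obsolescence*, a trigger is obsolete for $F$ if its result is contained in $F$, or if it is trivial and $\sigma(B^{\mathrm{fr}})\subseteq F$.

Axioms (O1)–(O4) are immediate. A condition *contains* trivial obsolescence if it declares at least these triggers obsolete. Restricted obsolescence is an example. Let $\mathrm{Fix}(D)$ be the least superset of $D$ that contains the result of every non-trivial trigger loaded for it.

**Lemma 1.** *The operator $\mathrm{Fix}$ is monotone and commutes with permutations of constants that fix the constants of the rules. Under any condition containing trivial obsolescence, every derivation from $D$ stays within $\mathrm{Fix}(D)$. Under trivial obsolescence, every chase has the result $\mathrm{Fix}(D)$.*

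*Proof.* Triviality does not depend on the fact set and is invariant under such permutations. This gives the first claim. A loaded trivial trigger is obsolete, which gives the second. For the third, take a non-trivial trigger loaded for the chase result. It is loaded at a finite stage, so by fairness it becomes obsolete. Since it is not trivial, its result is then present. ∎

**Remark 1.** Whether a trigger is trivial depends only on which of its frontier terms equal each other or a rule constant. No other trigger can influence this. Trivial obsolescence therefore has all three properties of Section 1.1, on every disjunction-free rule set.

## 3 Skolem Functions with Defaults

We now turn trivial triggers into a small programming language.

A *program* $\Pi$ has finitely many function symbols, each with finitely many *defaults* $f(\bar s)=d$. Here $\bar s$ is a tuple of variables and constants, and $d$ is a constant or a variable of $\bar s$. A ground tuple $\bar t$ *hits* this default if $\bar t=\theta(\bar s)$ for a substitution $\theta$. In that case, $\theta(d)$ is a *value* of $f$ on $\bar t$. If $\bar t$ hits no default, the only value is the term $f(\bar t)$.

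The finitely many *clauses* of $\Pi$ are Datalog rules or have the form

$$B\to H\quad[z:=f(\bar u)],$$

where $B$ and $H$ are function-free, $\bar u$ consists of variables of $B$, and $z$ is the only variable of $H$ not in $B$. For each match of $B$, such a clause derives $H$ with every value of $f$ in place of $z$. Let $\Pi(D)$ be the least superset of $D$ closed under all clauses.

We translate $\Pi$ into a rule set $R_\Pi$. For $f$ of arity $r$, take new predicates $\mathrm{Ask}_f,\mathrm{Val}_f$ and distinct variables $\bar x=x_1,\dots,x_r$. Write each default so that a variable first occurring at position $i$ is called $x_i$. Add the following rules, where (T1) has one instance per default:

$$\mathrm{Ask}_f(\bar x)\to\mathrm{Val}_f(\bar s,d)\tag{T1}$$
$$\mathrm{Ask}_f(\bar x)\wedge\bigwedge_{f(\bar s)=d}\mathrm{Val}_f(\bar s,d)\to\exists z.\,\mathrm{Val}_f(\bar x,z)\tag{T2}$$

Keep the Datalog clauses. Replace every other clause by $B\to\mathrm{Ask}_f(\bar u)$ and $B\wedge\mathrm{Val}_f(\bar u,z)\to H$. Finally, split all Datalog heads into single atoms.

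**Lemma 2.** *Let $D$ contain no $\mathrm{Ask}$ or $\mathrm{Val}$ facts. Under every condition containing trivial obsolescence, every chase of $\langle R_\Pi,D\rangle$ has the result $\mathrm{Fix}(D)$. Removing its $\mathrm{Ask}$ and $\mathrm{Val}$ facts leaves $\Pi(D)$. If $\Pi(D)$ is finite, so is every derivation.*

*Proof.* By the naming convention, $\bar t$ hits a default exactly if substituting $\bar t$ for $\bar x$ turns $\bar s$ into $\bar t$. All body variables of (T2) are in the frontier. Hence its trigger for $\bar t$ is trivial exactly if $\bar t$ hits a default.

A fact $\mathrm{Val}_f(\bar t,v)$ in $\mathrm{Fix}(D)$ is therefore either an instance of a default, or has $v=f(\bar t)$ where $\bar t$ hits no default. In both cases, $v$ is a value of $f$ on $\bar t$. Conversely, from $\mathrm{Ask}_f(\bar t)$, rules (T1) and (T2) derive $\mathrm{Val}_f(\bar t,v)$ for every value $v$. Also, $\mathrm{Fix}(D)$ is closed under all Datalog rules, because the result of a trivial Datalog trigger lies in its body. So its facts other than $\mathrm{Ask}$ and $\mathrm{Val}$ are exactly $\Pi(D)$.

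By Lemma 1, a chase stays within $\mathrm{Fix}(D)$. Take a non-trivial trigger loaded for its result. By fairness and (O2), it is satisfied. For a Datalog rule, this means that its result is present. For (T2), some $\mathrm{Val}_f(\bar t,v)$ is present and $\bar t$ hits no default, so $v=f(\bar t)$. Again its result is present. Thus the chase result equals $\mathrm{Fix}(D)$.

If $\Pi(D)$ is finite, there are finitely many $\mathrm{Ask}$ facts and hence finitely many $\mathrm{Val}$ facts. By (O3), each step of a derivation adds a new fact of this finite set. ∎

**Remark 2.** Defaults do not provide negation. When an equality holds, the computation continues with an old term in place of a new one. A program has to ensure that the consequences are harmless.

## 4 Finite Universal Models that Grow with the Database

Fix a core-terminating rule set $R$ with constants $K=\{k_1,\dots,k_m\}$, possibly none. Databases in this section use the predicates of $R$, and $\mathrm{Sk}$ refers to $R$. Let $\mathrm{dom}(D)$ consist of $K$ and the constants of $D$. Our goal is the following.

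**Theorem 2.** *For every core-terminating disjunction-free $R$, there is a computable choice of finite universal models $Q(D)$ of $\langle R,D\rangle$ with the following property. Every map $h:\mathrm{dom}(D)\to\mathrm{dom}(D')$ that fixes $K$ and satisfies $h(D)\subseteq D'$ extends to a fact-preserving map $Q(h):Q(D)\to Q(D')$, and these extensions respect identities and composition.*

### 4.1 Ordered Databases

**Lemma 3.** *For every database $A$, each finite $F\subseteq\mathrm{Sk}(A)$ is contained in a finite model $M\subseteq\mathrm{Sk}(A)$ of $\langle R,A\rangle$.*

*Proof.* Choose a stage $I\supseteq F$ of a Skolem chase of $\langle R,A\rangle$. Regard the terms of $I$ as constants, so that $I$ is a database.

Then $\mathrm{Sk}(A)$ is a universal model of $\langle R,I\rangle$. It is clearly a model. Given any other model, we extend the identity on $I$ along the remaining chase steps, sending the new terms of each step to witnesses in that model.

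Since $R$ is core-terminating, $\langle R,I\rangle$ also has a finite universal model $N$. Composing homomorphisms $\mathrm{Sk}(A)\to N\to\mathrm{Sk}(A)$ gives an endomorphism $r$ that fixes the terms of $I$ and has a finite image. The positive powers of $r$ form a finite semigroup, so one of them, $p$, is idempotent.

Put $M=p(\mathrm{Sk}(A))$. This set is finite, and $I\subseteq M\subseteq\mathrm{Sk}(A)$. A trigger loaded for $M$ has witnesses in $\mathrm{Sk}(A)$. As $p$ fixes the terms of $M$, it maps these to witnesses in $M$. ∎

Treat positive integers as further constants. Order $K_n=K\cup\{1,\dots,n\}$ by $k_1<\dots<k_m<1<\dots<n$. An *ordered database* is a pair $(n,A)$, where $A$ is a database over $K_n$. An *embedding* $\eta:(n',A')\to(n,A)$ is a strictly increasing map $K_{n'}\to K_n$ that fixes $K$ and satisfies $\eta(A')\subseteq A$. Applied inside Skolem terms, it maps $\mathrm{Sk}(A')$ into $\mathrm{Sk}(A)$.

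**Lemma 4.** *One can compute finite models $M(n,A)\subseteq\mathrm{Sk}(A)$ of $\langle R,A\rangle$ such that, for every embedding $\eta:(n',A')\to(n,A)$,*

$$\eta(M(n',A'))\subseteq M(n,A).\tag{M}$$

*Proof.* We use recursion on $n+|A|$. There are finitely many embeddings into $(n,A)$. All except the identity have $n'+|A'|<n+|A|$. Let $F$ be the union of the corresponding sets $\eta(M(n',A'))$. Enumerate the finite subsets of $\mathrm{Sk}(A)$ in a fixed effective way, and take the first model of $\langle R,A\rangle$ that contains $F$. One exists by Lemma 3. ∎

### 4.2 Removing the Order

A *ranking* of $D$ is a surjection $\pi:\mathrm{dom}(D)\to K_n$, for some $n$, that fixes $K$. It may identify constants. There are finitely many rankings, and at least one is injective. Put $M_\pi=M(n,\pi(D))$, and let $T_\pi$ consist of $K_n$ and the terms of $M_\pi$.

We define $Q(D)$ as the direct product of all $M_\pi$. Its terms are the families $t=(t_\pi)_\pi$ with $t_\pi\in T_\pi$. A fact holds if it holds in every component. We identify $a\in\mathrm{dom}(D)$ with the family $(\pi(a))_\pi$ and regard all other families as nulls.

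*Proof of Theorem 2.* The product is finite and contains $D$. It is a model because witnesses can be chosen in each component. For an injective ranking $\pi$, the projection to $M_\pi$ followed by $\pi^{-1}$ is a homomorphism into $\mathrm{Sk}(D)$. Hence $Q(D)$ is universal.

Let $h$ be given and let $\pi'$ be a ranking of $D'$. Listing the integers in the image of $\pi' h$ in increasing order gives a unique factorization $\pi' h=\eta\pi$, where $\pi$ is a ranking of $D$ and $\eta$ is strictly increasing and fixes $K$. Since $\eta(\pi(D))\subseteq\pi'(D')$, the map $\eta$ is an embedding. Define

$$Q(h)(t)_{\pi'}=\eta(t_\pi).$$

This map extends $h$ and preserves facts by (M). Uniqueness of the factorization shows that identities and composition are respected. ∎

**Example 2.** The database of Example 1 has three rankings: $a$ before $b$, $b$ before $a$, and a tie. Each $M_\pi$ has a greatest element. The greatest element of $Q(D)$ is the family of these three. Swapping $a$ and $b$ leaves it unchanged.

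**Remark 3.** An order lets us make arbitrary choices coherently, and the product over all rankings makes them symmetric. The second step is an instance of a right Kan extension (Mac Lane 1971). A null of $Q(D)$ can be read as a Skolem term with case distinctions on the order of the constants.

## 5 The Product as a Program

We now give a program $\Pi$ that builds $Q(D)$, possibly with several names for each term, and set $R^\circ=R_\Pi$. Fix an input database $D$. All claims about derived facts refer to $\Pi(D)$.

The auxiliary constants are $\varepsilon$ and $\bot$. In the listings, commas denote conjunction, $k$ ranges over $K$, $P$ over the predicates of $R$, and $f$ over the Skolem symbols of $R$. Arguments other than $\varepsilon$, $\bot$, and members of $K$ are variables. No clause has a predicate of $R$ in its head.

### 5.1 Lists and Chains

A *literal* is a term $\mathrm{lt}(a,b)$ or $\mathrm{ge}(a,b)$ with $a,b\in\mathrm{dom}(D)$, read as $a<b$ or $a\ge b$. A *list* is a repetition-free sequence of literals. A *chain* is a repetition-free sequence over $\mathrm{dom}(D)$. Lists will hold assumptions about a ranking, and chains will supply embeddings.

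```
(1) P(x̄) → Dom(x_i)                  → Dom(k)
(2) Dom(a), Dom(b) → Lit(z), Lt(a,b,z)         [z := lt(a,b)]
    Dom(a), Dom(b) → Lit(z), Ge(a,b,z)         [z := ge(a,b)]
(3) → List(ε), Rep(ε,ε)              Lit(l) → Tok(ε,l,ε)
(4) Tok(u,l,t) → List(z), App(u,l,z)           [z := app(u,l,t)]
(5) App(u,l,v), Tok(u,l,t), Tok(u,l',t')
      → Tok(v,l',z)                            [z := upd(l,t,l',t')]
(6) Rep(u,c), Ge(a,a,l), Tok(u,l,t), App(u,l,v)
      → Rep(v,z), Cons(a,c,z)                  [z := cons(a,c,t)]

Defaults:  app(u,l,⊥) = u
           upd(l,⊥,l',t') = t'   upd(l,t,l',⊥) = ⊥   upd(l,t,l,t') = ⊥
           cons(a,⊥,t) = ⊥       cons(a,c,⊥) = ⊥
```

**Lemma 5.** *Lists can be identified with the terms satisfying $\mathrm{List}$, and chains with the second arguments of $\mathrm{Rep}$ other than $\bot$, so that the following hold.*

1. *Each list $u$ and literal $l$ have exactly one token $t$ with $\mathrm{Tok}(u,l,t)$. It is $\bot$ exactly if $l\in u$.*
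2. *They have exactly one $v$ with $\mathrm{App}(u,l,v)$. It is $u$ if $l\in u$, and $ul$ otherwise.*
3. *For a chain $c$ and $a\in\mathrm{dom}(D)$ not in $c$, the fact $\mathrm{Cons}(a,c,d)$ holds exactly for $d=ac$. All other $\mathrm{Cons}$ facts end in $\bot$.*

*Proof.* Represent the empty list by $\varepsilon$ and put $t(\varepsilon,l)=\varepsilon$. For $l\notin u$, represent $ul$ by $\mathrm{app}(u,l,t(u,l))$. Put $t(ul,l')=\bot$ if $l'\in ul$, and $t(ul,l')=\mathrm{upd}(l,t(u,l),l',t(u,l'))$ otherwise. By induction on length, these are precisely the terms produced by the instances of (4) and (5) with $l\notin u$.

If $l\in u$, then $t=\bot$, so (4) returns $u$ and the first default of $\mathrm{upd}$ returns $t'$. Its other defaults apply only if $t'=\bot$ or $l=l'$. In both cases $t'=\bot$, so they agree with the first. No further list or token arises. This proves 1 and 2.

By induction, (6) pairs the list $(a_n\ge a_n),\dots,(a_1\ge a_1)$ with exactly one term other than $\bot$, which represents $a_1\cdots a_n$. An instance of (6) returns $\bot$ exactly if $c=\bot$ or $a$ already occurs in $c$. This proves 3. ∎

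### 5.2 A Table on Every Chain

Let $\mathcal T_n$ consist of $K_n$ and all subterms of terms in any $M(n,A)$. Number this finite set injectively by positive integers, with $\#i=i$ for $1\le i\le n$. Separately, number the databases over $K_n$ injectively, with $\#\emptyset=0$. Both numberings are chosen effectively. The *table for $n$* consists of:

- $\mathrm{Const}_k(\#k)$ for $k\in K$;
- $\mathrm{Fun}_f(\#f(\bar t),\#\bar t)$ for $f(\bar t)\in\mathcal T_n$;
- $\mathrm{Add}_P(\#A,\#(A\cup\{P(\bar a)\}),\#\bar a)$ for $A$ and $\bar a$ over $K_n$;
- $\mathrm{Emit}_P(\#A,\#\bar t)$ for $P(\bar t)\in M(n,A)$.

By Lemma 4, a deterministic register machine (Minsky 1967) can list this table and halt. It starts in state $q_0$ with $n$ in its first register and $0$ elsewhere. For each table relation $X$ of arity $r$, it has a state $q_X$. The contents of its first $r$ registers at the visits to $q_X$ are exactly the tuples of $X$. One extra register counts steps, so an infinite run uses unbounded numbers.

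This machine can be written down in polynomial time from $R$. A loader builds the binary code of $R$ by doubling and incrementing. A fixed subprogram computes the table from this code and $n$. A final part of polynomial size unpacks each tuple and visits the appropriate state.

Below, (10) encodes the instruction "in state $q$, increment register $i$ and go to $q'$". Clauses (11) encode "in state $q$, go to $q'$ if register $i$ is zero, otherwise decrement it and go to $q''$".

```
(7)  Rep(u,c) → Scan(c,c,c)
(8)  Scan(c,d,x), Cons(a,d',d)
       → Scan(c,d',z), Pos(c,z,a), Succ(x,z)         [z := s(x)]
(9)  Scan(c,ε,x) → Conf_q0(c,x,c,…,c)
(10) Conf_q(c,x̄) → Conf_q'(c,x̄[i↦z]), Succ(x_i,z)    [z := s(x_i)]
(11) Conf_q(c,x̄[i↦c]) → Conf_q'(c,x̄[i↦c])
     Conf_q(c,x̄), Succ(y,x_i) → Conf_q''(c,x̄[i↦y])
(12) Conf_qX(c,x̄) → X(c,x_1,…,x_r)

Default:  s(⊥) = ⊥
```

For a chain $c$, write $c+j$ for $s^j(c)$. The terms $c+j$ with $j\ge1$ that get created are called *cells*.

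**Lemma 6.** *For a chain $c=a_1\cdots a_n$, the $\mathrm{Pos}$ facts with first argument $c$ are the facts $\mathrm{Pos}(c,c+i,a_i)$. The table facts with first argument $c$ are exactly the table for $n$, with each number $j$ written as $c+j$. There are finitely many cells.*

*Proof.* By Lemma 5, clauses (7) and (8) traverse $c$ once and end with the counter $c+n$. The terms $c+j$ are pairwise distinct across all chains and numbers. Each cell $c+j$ has the unique $\mathrm{Succ}$-predecessor $c+(j-1)$, and $c$ has none. Hence (9)–(12) follow exactly the run on input $n$, which is finite. If the first argument is $\bot$, then all counters equal $\bot$ and no term is created. ∎

**Remark 4.** On $\bot$, all numbers coincide, so its table is meaningless. We cannot prevent this table from being derived (Remark 2). Instead, we consult a table only under assumptions that make its sequence strictly increasing. For a sequence with a repetition, such assumptions are contradictory.

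### 5.3 Decision Trees as Nulls

The next clauses combine constants and cells into decision trees over literals.

```
(13) List(w), Dom(x) → El(w,x)       List(w), Succ(y,x) → El(w,x)
(14) Lt(a,b,l), Ge(a,b,l'), App(w,l,u), App(w,l',v) → Split(w,u,v)
(15) Split(w,u,v), El(u,x), El(v,y)
       → El(w,z), Case(z,u,x), Case(z,v,y)     [z := if(w,u,v,x,y)]

Defaults:  if(w,w,v,x,y) = x       if(w,u,w,x,y) = y
```

An *element* is a term $x$ with $\mathrm{El}(w,x)$ for some $w$. If a default applies in (15), then $\mathrm{El}(w,z)$ is already a body fact. Otherwise, $u$ and $v$ are both longer than $w$. Downward induction on the length of $w$ therefore shows that there are finitely many elements.

### 5.4 Facts under Assumptions

The remaining clauses are Datalog. We abbreviate `Lt(a,b,l), Tok(w,l,⊥)`, with a fresh variable `l`, by `[a<b]w`. This says that $w$ contains the literal $a<b$. We define `[a≥b]w` likewise. On tuples, `Eq(w,x̄,ȳ)` is read componentwise. Clauses that mention $k_1$ or $k_{i+1}$ are included only if these constants exist.

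```
(16) [a<b]w, [a≥b]w → Bad(w)          [a<b]w, [b<a]w → Bad(w)
     [a≥b]w, [b≥x]w, [a<x]w → Bad(w)
     [a<k_1]w → Bad(w)                [k_i≥k_(i+1)]w → Bad(w)
     [k_i<a]w, [a<k_(i+1)]w → Bad(w)

(17) List(w) → Sub(ε,w)
     Sub(u,w), App(u,l,v), Tok(w,l,⊥) → Sub(v,w)

(18) List(w) → Inc(w,ε)
     List(w), Dom(a), [k_1<a]w, …, [k_m<a]w → Fit(w,a,ε)
     Fit(w,a,c), Cons(a,c,d) → Inc(w,d)
     Fit(w,a,c), Cons(a,c,d), Fit(w,b,ε), [b<a]w → Fit(w,b,d)

(19) [a≥b]w, [b≥a]w → Eq(w,a,b)
     Inc(w,c), Pos(c,x,a) → Eq(w,x,a)
     Inc(w,c), Const_k(c,x) → Eq(w,x,k)
(20) Inc(w,c), Inc(w,d), Fun_f(c,x,x̄), Fun_f(d,y,ȳ), Eq(w,x̄,ȳ)
       → Eq(w,x,y)
(21) Case(x,u,y), Sub(u,w) → Eq(w,x,y)
(22) Eq(w,x,y) → Eq(w,y,x)            Eq(w,x,y), Eq(w,y,z) → Eq(w,x,z)

(23) Inc(w,c) → Has(w,c,c)
     Has(w,c,g), Add_P(c,g,g',x̄), Eq(w,x̄,ȳ), P(ȳ) → Has(w,c,g')
(24) Has(w,c,g), Emit_P(c,g,x̄), Eq(w,x̄,ȳ) → Holds_P(w,ȳ)

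(25) Bad(w), El(u_1,y_1), …, El(u_r,y_r) → Holds_P(w,y_1,…,y_r)
(26) Split(w,u,v), Holds_P(u,ȳ), Holds_P(v,ȳ) → Holds_P(w,ȳ)
(27) Holds_P(ε,ȳ) → P^out(ȳ)
```

These clauses create no terms. With Lemmas 5 and 6 and the finiteness of the set of elements, it follows that $\Pi(D)$ is finite.

## 6 The Compiled Rules yield Universal Models

We show that the output of $\Pi$ is $Q(D)$ up to duplicated terms. Theorem 1 then follows.

Let $\pi$ be a ranking onto $K_n$. Write $\pi\models w$ if every literal of the list $w$ is true after applying $\pi$. A chain $c=a_1\cdots a_j$ is *$\pi$-increasing* if $\pi(a_1)<\dots<\pi(a_j)$ and none of these lies in $K$. It then defines a strictly increasing map $\eta_c:K_j\to K_n$ that fixes $K$ and sends $i$ to $\pi(a_i)$.

The *denotation* $[x]_\pi$ of an element is defined as follows:

- $[a]_\pi=\pi(a)$ for $a\in\mathrm{dom}(D)$;
- $[c+\#t]_\pi=\eta_c(t)$ if $c$ is $\pi$-increasing and $t\in\mathcal T_{|c|}$;
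- $[\mathrm{if}(w,u,v,x,y)]_\pi$ is $[x]_\pi$ if $\pi\models u$, and $[y]_\pi$ if $\pi\models v$.

The last two cases exclude each other, since $u$ and $v$ contain complementary literals. In all other cases, and in particular for $\bot$, the denotation is undefined.

**Lemma 7 (Soundness).** *If $\pi\models w$, then:*

1. *$\mathrm{Bad}(w)$ is not derived, and $\mathrm{Sub}(u,w)$ implies $\pi\models u$.*
2. *$\mathrm{Inc}(w,c)$ implies that $c$ is a $\pi$-increasing chain. $\mathrm{Fit}(w,a,c)$ implies that $c$ and $ac$ are $\pi$-increasing chains.*
3. *$\mathrm{Eq}(w,x,y)$ implies that $x,y$ are elements whose denotations are equal or both undefined.*
4. *$\mathrm{Has}(w,c,g)$ implies that $c$ is $\pi$-increasing and $g=c+\#A$ for some $A$ with $\eta_c(A)\subseteq\pi(D)$.*
5. *$\mathrm{Holds}_P(w,\bar y)$ implies that $[\bar y]_\pi$ is defined and $P([\bar y]_\pi)\in M_\pi$.*

*Proof.* We use induction on derivations, simultaneously for all $w$.

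*Claim 1.* No ranking makes a body of (16) true. Clauses (17) derive $\mathrm{Sub}(u,w)$ only if all literals of $u$ occur in $w$.

*Claim 2.* The first two clauses of (18) are immediate. In the other two, the induction hypothesis says that $c$ is a chain and $a\notin c$. Lemma 5 gives $d=ac$, which is increasing. In the last clause, $\pi(b)$ lies above $K$ and below $\pi(a)$, so $bd$ is increasing too. In particular, the table on $\bot$ is never consulted under $w$, and Lemma 6 applies in the remaining cases.

*Claim 3.* Clauses (19), (20), and (22) agree with the definition of denotations. For (21), it suffices to check both $\mathrm{Case}$ facts created by an instance of (15) with $\mathrm{Split}(w',u,v)$. If no default applies, they restate the definition. Suppose $u=w'$ and $z=x$. Then $\mathrm{Case}(x,u,x)$ is harmless. Moreover, $w'$ already contains one literal of the split, so $v$ contains both. By Claim 1, $\mathrm{Sub}(v,w)$ is not derived, so $\mathrm{Case}(x,v,y)$ is not used. The other default is symmetric.

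*Claim 4.* The first clause of (23) uses $A=\emptyset$. The second adds a fact $P(\bar a)$ to $A$. By Claim 3, $\eta_c(\bar a)=\pi(\bar y)$ for some $P(\bar y)\in D$.

*Claim 5.* In (24), the tuple $\bar x$ codes $\bar t$ with $P(\bar t)\in M(|c|,A)$. By Claim 4, $\eta_c$ embeds $(|c|,A)$ into $(n,\pi(D))$. Property (M) and Claim 3 give $P([\bar y]_\pi)\in M_\pi$. Clause (25) does not apply. In (26), $\pi$ satisfies $u$ or $v$, and the induction hypothesis applies there. ∎

**Lemma 8 (Completeness).** *Let $\bar y$ be elements with $P([\bar y]_\pi)\in M_\pi$ for every ranking $\pi$. Then $\mathrm{Holds}_P(w,\bar y)$ is derived for every list $w$.*

*Proof.* Call $w$ *full* if it contains $a<b$ or $a\ge b$ for every ordered pair $(a,b)$. We use downward induction on the length of $w$. If $w$ is not full, it splits into two longer lists, and (26) applies. If $\mathrm{Bad}(w)$ is derived, (25) applies.

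So let $w$ be full and not bad. By the first three clauses of (16), its $\ge$-literals form a total preorder and its $<$-literals form the complement. By the other clauses, the classes of $k_1,\dots,k_m$ are the first $m$ classes, in this order. Thus $w$ contains exactly the literals that are true under some ranking $\pi$ onto $K_n$. By induction on length, (17) derives $\mathrm{Sub}(u,w)$ whenever $\pi\models u$. Likewise, (18) derives $\mathrm{Fit}(w,a,c)$ whenever $ac$ is $\pi$-increasing, and hence $\mathrm{Inc}(w,c)$ for every $\pi$-increasing $c$.

Next, we show that $\mathrm{Eq}(w,x,x')$ is derived whenever $[x]_\pi$ and $[x']_\pi$ are defined and equal. By (21), an $\mathrm{if}$-term with a denotation is linked to the argument that supplies it. Using (22), we may therefore assume that $x,x'$ are constants or cells. We use induction on their common denotation.

- If it lies in $K_n$, each of $x,x'$ is a constant or is linked by (19) to a constant with the same denotation. The first clause of (19) links these constants.
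- If it is $f(\bar t)$, both are cells coding $f$-terms. Their argument cells have equal denotations and are linked by induction, so (20) applies.

Finally, choose a chain $c=a_1\cdots a_n$ with $\pi(a_i)=i$, so that $\eta_c$ is the identity. Reading the facts of $D$ one at a time, (23) derives $\mathrm{Has}(w,c,c+\#\pi(D))$. The table on $c$ has an $\mathrm{Emit}$ entry for $P([\bar y]_\pi)\in M_\pi$. Hence (24) derives $\mathrm{Holds}_P(w,\bar y)$. ∎

**Lemma 9.** *For every term $(t_\pi)_\pi$ of the product $Q(D)$, some element $x$ has $[x]_\pi=t_\pi$ for all $\pi$.*

*Proof.* For each $\pi$, choose a chain $c$ with $\eta_c$ the identity, as above. The cell $x_\pi=c+\#t_\pi$ then denotes $t_\pi$ under $\pi$.

By downward induction, we find for each list $w$ an $x$ with $\mathrm{El}(w,x)$ and $[x]_\pi=t_\pi$ for all $\pi\models w$. A full list is satisfied by at most one ranking $\pi$. Take $x_\pi$, or any of these cells if there is no such ranking. Any other list $w$ splits into longer lists $u,v$, for which we have suitable elements $x,y$. Take $\mathrm{if}(w,u,v,x,y)$. The case $w=\varepsilon$ is the claim. ∎

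*Proof of Theorem 1.* The construction of $R^\circ$ is syntactic and takes polynomial time. Suppose that $R$ is core-terminating. Since $\Pi(D)$ is finite, Lemma 2 gives item 1 with $C(D)=\mathrm{Fix}(D)$, and Lemma 1 gives item 3. Both lemmas cover every condition containing trivial obsolescence.

For item 2, let $Y$ be the set of elements $x$ for which $\nu(x)=([x]_\pi)_\pi$ is defined and is a term of the product. The only constants in $Y$ are those of $\mathrm{dom}(D)$, and $\nu$ fixes them. Every ranking satisfies $\varepsilon$, so (27) and Lemmas 7 and 8 give

$$U(D)=\{P(\bar y)\mid \bar y\text{ over }Y,\ P(\nu(\bar y))\in Q(D)\}.$$

Thus $D\subseteq U(D)$, and $\nu$ is a homomorphism into $Q(D)$. The image of a body match in $U(D)$ has witnesses in $Q(D)$. By Lemma 9, these have preimages in $Y$, which are witnesses in $U(D)$ by the displayed equation. So $U(D)$ is a model. It is universal because $Q(D)$ is.

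Now suppose that $R$ is not core-terminating. After renaming constants, some input database $D$ has no finite universal model. Let $\pi$ be an injective ranking onto $K_n$. A finite model inside $\mathrm{Sk}(\pi(D))$ would be universal, so the computation of the table for $n$ does not halt. The simulation in Lemma 6 follows this infinite run on a chain of length $n$, and its step counter creates infinitely many cells. By Lemma 2, every chase is infinite. ∎

**Remark 5.** The proof of Lemma 2 only needs that the current facts lie in $\mathrm{Fix}(D)$ and that all of $D$ is eventually present. Database facts may therefore arrive while the chase is running, and active triggers may be applied in parallel. The result is still $C(D)$.

The construction also shows how far trivial obsolescence is from the polynomial bound for the Skolem chase.

**Corollary 1.** *For every decidable homomorphism-closed Boolean query $\mathfrak Q$, there is a single-head rule set with the following property. On each database $D$ over the schema of $\mathfrak Q$ that avoids the two auxiliary constants, and under every condition containing trivial obsolescence, all chases have the same finite result. It contains a designated goal fact exactly if $D\in\mathfrak Q$.*

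*Proof.* Section 5 and Lemmas 7 and 8 use only that the sets $M(n,A)$ are finite, computable, and satisfy (M). Take $K=\emptyset$ and a new nullary predicate $\mathrm{Goal}$. Let $M(n,A)=\{\mathrm{Goal}\}$ if $A\in\mathfrak Q$, and $M(n,A)=\emptyset$ otherwise. Closure under homomorphisms gives (M). Then $\mathrm{Goal}^{\mathrm{out}}$ is derived exactly if $\pi(D)\in\mathfrak Q$ for all $\pi$. Each $\pi(D)$ is a homomorphic image of $D$, and one is isomorphic to $D$. So this is equivalent to $D\in\mathfrak Q$. ∎

## 7 Equivalent Rules are not Enough

One might hope to avoid new predicates by choosing better rules and a better obsolescence condition. Our running example rules this out.

**Theorem 3.** *The set $R_{\mathrm{dir}}$ is core-terminating. Let $R'$ be a logically equivalent disjunction-free rule set over $V,E$, and let $a,b$ be distinct constants not in $R'$. Under no obsolescence condition invariant under swapping $a$ and $b$ do all chases of $\langle R',\{V(a),V(b)\}\rangle$ have the same finite result.*

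*Proof.* Given a database with a $V$-fact, add one null $t$, the fact $V(t)$, and $E(c,t)$ for every fact $V(c)$. Then close under the two Datalog rules. This is a model. It is universal, because in every model finitely many $V$-terms have a common upper bound in $V$. For a database without $V$-facts, the transitive closure suffices.

For the second claim, consider the structure $N$ with domain $\{\bullet\}\cup(\mathbb N\times\{+,-\})$, in which $V$ holds everywhere. Interpret $E$ as the partial order in which $\bullet$ is least and $(i,s)$ is strictly below $(j,s')$ exactly if $i<j$. Interpret all constants of $R'$ as $\bullet$. Then $N$ satisfies $R_{\mathrm{dir}}$ and hence $R'$. Flipping signs is an automorphism $\iota$ whose only fixed point is $\bullet$.

We interpret the Skolem symbols of $R'$ in $N$ so that they commute with $\iota$. Consider a rule and a frontier tuple $\bar t$ that extends to a body match. If $\iota\bar t\ne\bar t$, choose witnesses for one of these two tuples and flip them for the other. If $\iota\bar t=\bar t$, all entries are $\bullet$. Then $\bullet$ serves as every witness, since $V(\bullet)$ and $E(\bullet,\bullet)$ hold. On all remaining tuples, use $\bullet$ as well.

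Evaluating terms with $a\mapsto(0,+)$ and $b\mapsto(0,-)$ gives a map $h$. By induction, it preserves every fact of every chase. It also satisfies $h(\gamma t)=\iota h(t)$, where $\gamma$ swaps $a$ and $b$.

Suppose that all chases have the same finite result $F$. The image of a chase under $\gamma$ is a chase, so $\gamma F=F$. As a finite model of $R_{\mathrm{dir}}$, the set $F$ has a $V$-term $t$ above all its $V$-terms. In particular, $E(a,t)$ and $E(\gamma t,t)$ hold. The first gives $h(t)\ne\bullet$. The second gives $\iota h(t)\le h(t)$, which forces $h(t)=\bullet$. This is a contradiction. ∎

## 8 Concluding Remarks

For disjunction-free rules, a chase that is a least fixed point can compute finite universal models for every core-terminating rule set. The price is a compilation with new predicates, which Theorem 3 shows to be necessary in general. Beyond the Skolem chase, only equality tests on the terms of a trigger are needed.

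This is a result about what is possible. The compiled rules are small, but their chase can be vastly larger than the core, and we claim no efficiency. Termination is proved for input databases only. We leave open whether it can also be guaranteed when the database contains auxiliary facts, and whether there is an analogue for universal model sets of disjunctive rules.

Our proofs have not been machine-checked. Trivial obsolescence satisfies the four axioms of Gerlach's Lean library, so the library's generic theorems apply to it. Lemmas 1 and 2 would be natural first steps of a formalization.
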